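# Optimal Rates of Gradient Projection Algorithms for a Strongly Convex Function under a Supporting Condition at the Solution

Claude

*Autonomous unpublished manuscript*

We minimize a strongly convex function (constant $\varkappa$) with $L$-Lipschitz gradient on a closed subset $A$ of a real Hilbert space. We assume that the solution is a fixed point of the gradient projection map with step $1/\rho$, where $\rho<\varkappa$, and put $q=(\varkappa-\rho)/(L-\rho)$. With no regularity of $A$, an algorithm that makes one projection and one unconstrained convex minimization per step converges from any point with ratio $(1-q)/(1+q)$. If $A$ is proximally smooth with constant $R$ and the gradient at the solution has norm at most $\rho R$, an algorithm with one gradient and at most one projection per step converges from any point with ratio $1-\sqrt q$. In sufficiently high dimension no deterministic method has a better ratio, per projection in the first case and per gradient in the second. A third, slower algorithm needs the Lipschitz condition only on a lower level set. It extends a theorem of Balashov to closed sets and improves its ratio.

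*Keywords:* Hilbert space, strongly convex function, proximally smooth set, gradient projection algorithm, acceleration, lower complexity bound

*Mathematics Subject Classification:* Primary 90C26, 49J52; Secondary 46N10, 65K05, 90C60

## 1. Introduction and main notations

The subject of this paper is the problem

$$\min_{x\in A} f(x), \tag{1}$$

where $A$ is a nonempty closed subset of a real Hilbert space $\mathcal H$ with inner product $(\cdot,\cdot)$. The function $f:\mathcal H\to\mathbb R$ is always differentiable and *strongly convex with constant* $\varkappa>0$:

$$f(y)\ge f(x)+(f'(x),y-x)+\frac\varkappa2\|y-x\|^2,\qquad \forall x,y\in\mathcal H. \tag{2}$$

The letter $L$ denotes a Lipschitz constant of $f'$. Since it may be enlarged, we take $L>\varkappa$. On a convex set where $f'$ is $L$-Lipschitz,

$$f(y)\le f(x)+(f'(x),y-x)+\frac L2\|y-x\|^2. \tag{3}$$

We write $d_A(x)$ for the distance from $x$ to $A$, $P_Ax$ for the set of points of $A$ nearest to $x$, and $\mathcal L_f(\alpha)=\{x\mid f(x)\le\alpha\}$. A vector $p$ is a *proximal normal* to $A$ at $a\in A$ if $a\in P_A(a+\delta p)$ for some $\delta>0$. The set $A$ is *proximally smooth with constant* $R$ if $d_A$ is continuously differentiable on $\{x\mid 0<d_A(x)<R\}$.

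**Proposition 1.1** ([9, Theorem 4.1], see also [2, Proposition 1.2]). *Let $A$ be proximally smooth with constant $R$. Then $P_Ax$ is a singleton whenever $d_A(x)<R$. If $n$ is a unit proximal normal at $a\in A$, then $d_A(a+\delta n)=\delta$ for all $\delta\in[0,R]$.*

**Proposition 1.2** ([14, Theorems 2.1.5, 2.1.12]; the proofs hold in any Hilbert space). *If $f'$ is $L$-Lipschitz on $\mathcal H$ and $\rho\le\varkappa$, then $f-\frac\rho2\|\cdot\|^2$ is convex and its gradient is $(L-\rho)$-Lipschitz. A convex function $g$ with $\ell$-Lipschitz gradient on $\mathcal H$ satisfies*

$$g(y)\ge g(x)+(g'(x),y-x)+\frac1{2\ell}\|g'(y)-g'(x)\|^2. \tag{4}$$

*If $G$ is strongly convex with constant $\mu$ and $G'$ is $\Lambda$-Lipschitz on $\mathcal H$, then $w=y-x$ and $p=G'(y)-G'(x)$ satisfy*

$$(\Lambda+\mu)(p,w)\ge\|p\|^2+\Lambda\mu\|w\|^2. \tag{5}$$

Our starting point is the following result of Balashov.

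**Proposition 1.3** ([2, Theorem 2.3 and its proof]). *Let $A$ be proximally smooth with constant $R$, and let $f'$ be $L$-Lipschitz on $\mathcal L_f(\alpha)$, where $A\cap\mathcal L_f(\alpha)\ne\emptyset$. Suppose that $m=\sup_{\mathcal L_f(\alpha)}\|f'\|<\varkappa R$, and put $\rho=m/R$. Then (1) has a unique solution $x_*$, and $-f'(x_*)$ is a proximal normal to $A$ at $x_*$. For $t=(\varkappa-\rho)/(L^2-\varkappa\rho)$ and any initial point in $A\cap\mathcal L_f(\alpha)$, the process $x_{k+1}=P_A(x_k-tf'(x_k))$ converges to $x_*$ with ratio $\theta_0$, where*

$$\theta_0^2=\frac{L^2-\varkappa^2}{L^2-\varkappa^2+(\varkappa-\rho)^2}.$$

Here we have substituted the value of $t$ into the ratio given in [2].

We replace the assumptions on $A$ and on the level set by a condition at one point. A point $x_*\in A$ satisfies the *supporting condition* $(S_\rho)$, $\rho\ge0$, if

$$(f'(x_*),a-x_*)+\frac\rho2\|a-x_*\|^2\ge0,\qquad\forall a\in A. \tag{$S_\rho$}$$

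For $\rho>0$ this says that $x_*\in P_A(x_*-f'(x_*)/\rho)$. If $\rho<\varkappa$, then by (2) such a point is the unique solution of (1).

If $A$ is proximally smooth with constant $R$ and $-f'(x_*)$ is a proximal normal at $x_*$ of norm at most $m$, then Proposition 1.1 gives $(S_\rho)$ with $\rho=m/R$. In particular, $(S_\rho)$ holds under the hypotheses of Proposition 1.3.

For $0\le\rho<\varkappa$ we put

$$\mu=\varkappa-\rho,\quad\Lambda=L-\rho,\quad\ell=L-\varkappa,\quad q=\frac\mu\Lambda,\quad\theta=\frac{1-q}{1+q},\quad\omega=1-\sqrt q,$$

and $G=f-\frac\rho2\|\cdot\|^2$. A process *converges with ratio* $r$ if its distance to $x_*$ after $k$ steps is at most $Cr^k$. The results are as follows.

1. Let $A$ be closed, let $(S_\rho)$ hold with $\rho<\varkappa$, and let $f'$ be Lipschitz on $\mathcal H$. An algorithm with one projection and one unconstrained minimization per step converges from any point with ratio $\theta$ (Theorem 2.2). This is the optimal ratio per projection (Theorem 2.3).
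2. For the same sets, let $f'$ be Lipschitz only on the level set of the initial point $y_0\in A$. An algorithm with one gradient and one projection per step converges with ratio $\sqrt{1-q}$. A variant with ratio $(1+q/4)^{-1/2}$ does not need to know $\rho$ (Theorem 2.6).
3. Let $A$ be proximally smooth, let $f'$ be Lipschitz on $\mathcal H$, and let $-f'(x_*)$ be a proximal normal of norm at most $m=\rho R<\varkappa R$. An algorithm with one gradient and at most one projection per step converges from any point with ratio $\omega$ (Theorem 3.2). This is the optimal ratio per gradient, even among problems that satisfy all hypotheses of Proposition 1.3 (Theorem 3.3).

Optimality refers to deterministic methods in spaces whose dimension is large compared with the number of steps. Our iterates may leave $A$. A nearest point of $A$ to an iterate is feasible and has at most twice the error.

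Since $L+\varkappa\ge\ell+2\mu$, we have $\theta_0^2\ge1-q^2$. Hence

$$\omega<\theta<\sqrt{1-q}<\theta_0.$$

The number of steps per digit of accuracy guaranteed by Proposition 1.3 is at least of order $q^{-2}$. It becomes of order $q^{-1}$ for closed sets and $q^{-1/2}$ for proximally smooth sets.

The closest later result on the standard algorithm that we know is due to Barber and Ha [6, Theorem 3]. In the present setting, with $\mathcal H=\mathbb R^n$, it gives the ratio $(1-2\mu/(L+\varkappa))^{1/2}\ge\sqrt\theta$. It requires a start in a ball about the solution on which the gradient and the concavity of $A$ obey a uniform bound corresponding to $m/R<\varkappa$. Linear convergence under other hypotheses is studied in [3, 4, 5]. For sparsity constraints, a duality theory and a dual supergradient method are given in [13].

Several of our tools come from convex optimization.

- The second half of the step in Theorem 2.2 is a dual gradient step, as in [15].
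- The averaging in Theorem 2.6 is known for convex problems with a structured solution, which corresponds to $\rho=0$; see [1] and the references in [12]. It is a kind of conditional gradient step, cf. [11].
- In that case Garber [12] showed that order $L/\varkappa$ projections onto a finite set are needed for constant accuracy. Theorem 2.3 gives the exact bound for every number of projections and every $\rho<\varkappa$.
- Theorem 3.2 applies the proximal triple momentum method of Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [16] to a convex reformulation of (1).
- Theorem 3.3 adapts the lower bound of Drori and Taylor [10] to a sphere. For quadratic trust-region problems compare [8].

## 2. Gradient projection algorithms for a closed set

In this section the convergence proofs use the inclusion $a\in P_Ac$ only through

$$a\in A,\qquad\|a-c\|\le\|x_*-c\|. \tag{6}$$

So any nearest point may be chosen. If $P_Ac$ is empty, which can happen in infinite dimension, the inclusion is to be read as (6).

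**Lemma 2.1.** *Let $x_*$ satisfy $(S_\rho)$, let $\tau>0$ and $t=1/(\rho+\tau)$. Let $y\in\mathcal H$, $a\in P_A(y-tf'(y))$ and $p=G'(y)-G'(x_*)$. Then*

$$\|p+\tau(a-y)\|\le\|p-\tau(y-x_*)\|.$$

**Proof.** Put $w=y-x_*$ and $d=a-y$. Inequality (6) and condition $(S_\rho)$ read

$$(f'(y),d+w)\le\frac1{2t}\left(\|w\|^2-\|d\|^2\right),\qquad-(f'(x_*),d+w)\le\frac\rho2\|d+w\|^2.$$

Add them and subtract $\rho(w,d+w)$ from both sides. Since

$$\frac\rho2\|d+w\|^2-\rho(w,d+w)=\frac\rho2\left(\|d\|^2-\|w\|^2\right),$$

we get $(p,d+w)\le\frac\tau2(\|w\|^2-\|d\|^2)$. This is equivalent to the claim. $\square$

**Theorem 2.2.** *Let $A$ be closed, let $f'$ be $L$-Lipschitz on $\mathcal H$, and let $x_*$ satisfy $(S_\rho)$ with $\rho<\varkappa$. Put $\tau=2\Lambda\mu/(\Lambda+\mu)$ and $t=1/(\rho+\tau)$. For any $y_0\in\mathcal H$ the process*

$$a_k\in P_A(y_k-tf'(y_k)),\qquad y_{k+1}=\operatorname*{arg\,min}_{y\in\mathcal H}\left\{G(y)-\left(G'(y_k)+\tau(a_k-y_k),\,y\right)\right\}$$

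*satisfies, for all $k\ge0$,*

$$\|G'(y_k)-G'(x_*)\|\le\theta^k\|G'(y_0)-G'(x_*)\|,\qquad\|y_k-x_*\|\le q^{-1}\theta^k\|y_0-x_*\|. \tag{7}$$

**Proof.** The function $G$ is strongly convex with constant $\mu$, and $G'$ is $\Lambda$-Lipschitz. So $y_{k+1}$ is well defined and $G'(y_{k+1})=G'(y_k)+\tau(a_k-y_k)$.

Put $p_k=G'(y_k)-G'(x_*)$ and $w_k=y_k-x_*$. By Lemma 2.1 and (5),

$$\|p_{k+1}\|^2\le\|p_k-\tau w_k\|^2\le\left(1-\frac{2\tau}{\Lambda+\mu}\right)\|p_k\|^2+\tau\left(\tau-\frac{2\Lambda\mu}{\Lambda+\mu}\right)\|w_k\|^2=\theta^2\|p_k\|^2.$$

This gives the first estimate. The second follows from $\mu\|w_k\|\le\|p_k\|\le\Lambda\|w_k\|$. $\square$

The first estimate in (7) cannot be improved for any $k$. Consider a deterministic method that knows $f$ completely and learns about $A$ only by requesting projections. To a request $c$ it receives one point of $P_Ac$. The rule that selects this point is part of the problem instance.

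**Theorem 2.3.** *Let $0\le\rho<\varkappa<L$, $N\ge1$ and $\dim\mathcal H\ge4N+4$. There is a quadratic function $f$ with constants $\varkappa$ and $L$ that has the following property. For every deterministic method that requests $N$ projections and returns $\hat x\in\mathcal H$, there are a finite set $A$, a selection of $P_A$, and a point $x_*\ne0$ satisfying $(S_\rho)$, such that*

$$\|G'(\hat x)-G'(x_*)\|\ge\theta^N\|G'(0)-G'(x_*)\|,\qquad\|\hat x-x_*\|\ge\theta^N\|x_*\|.$$

**Proof.** Split $\mathcal H$ into orthogonal closed subspaces $\mathcal H'$ and $\mathcal H''$ of dimension at least $2N+2$. Put

$$f(x'+x'')=\frac L2\|x'\|^2+\frac\varkappa2\|x''\|^2.$$

Then $G'(x)=Mx$, where $M=\Lambda I$ on $\mathcal H'$ and $M=\mu I$ on $\mathcal H''$.

Given orthonormal vectors $e_k'\in\mathcal H'$ and $e_k''\in\mathcal H''$, $1\le k\le N+1$, define the unit vectors

$$w_k=\frac{\sqrt\mu\,e_k'+\sqrt\Lambda\,e_k''}{\sqrt{\Lambda+\mu}},\qquad n_k=\frac{\sqrt\Lambda\,e_k'+\sqrt\mu\,e_k''}{\sqrt{\Lambda+\mu}}.$$

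They satisfy $Mw_k=\sqrt{\Lambda\mu}\,n_k$ and $(w_k,n_k)=\sigma$, where $\sigma=\sqrt{1-\theta^2}$. Let $A=\{a_1,\dots,a_N,x_*\}$, where

$$a_k=\sigma\sum_{i<k}\theta^{i-1}w_i+\theta^{k-1}n_k,\qquad x_*=\sigma\sum_{i\le N}\theta^{i-1}w_i+\theta^Nw_{N+1}. \tag{8}$$

Since $\sigma^2\sum_{i<k}\theta^{2(i-1)}=1-\theta^{2(k-1)}$, all points of $A$ have norm 1. Also $\|Mx_*\|=\sqrt{\Lambda\mu}$ and

$$(Mx_*,a_k)=\sqrt{\Lambda\mu}\left(\sigma(1-\theta^{2(k-1)})+\sigma\theta^{2(k-1)}\right)=\sqrt{\Lambda\mu}\,\sigma=(Mx_*,x_*).$$

The left side of $(S_\rho)$ equals $(Mx_*,a-x_*)+\frac\rho2(\|a\|^2-\|x_*\|^2)$, so it vanishes on $A$. As the selection of $P_A$ we take the first nearest point in the list $a_1,\dots,a_N,x_*$.

The vectors $e_k',e_k''$ are chosen while the method runs. Let $c_1,\dots,c_N$ be the requests and let $c_{N+1}=\hat x$. When $c_k$ is produced, choose $e_k'$ and $e_k''$ orthogonal to the earlier vectors and to $c_1,\dots,c_k$. The dimension allows this.

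Whatever the later choices are, $c_k$ has the same inner product with $a_k,\dots,a_N,x_*$, and hence the same distance to them. So the selected nearest point is among $a_1,\dots,a_k$ and is determined by the vectors already chosen. Thus all answers are correct for the final set $A$.

Finally, $\hat x$ and $M\hat x$ are orthogonal to $e_{N+1}'$ and $e_{N+1}''$. Therefore $\|\hat x-x_*\|\ge\theta^N$ and $\|M(\hat x-x_*)\|\ge\theta^N\sqrt{\Lambda\mu}$. $\square$

**Remark 2.4.** (a) A feasible initial point does not help. Regard $a_1$ as the answer to an extra request $c=0$ and apply the theorem with $N+1$. Since $\|a_1-x_*\|=\sqrt2\,\theta$, we get $\|\hat x-x_*\|\ge\theta^N\|a_1-x_*\|/\sqrt2$.

(b) The ratio does not come from ties. In (8) replace $\theta$ by any $\vartheta\in(0,\theta)$ and $\sigma$ by $\sigma_1=\sqrt{1-\vartheta^2}$, and multiply the last term of each $a_k$ by $\beta\in(0,1)$. The norms now increase strictly along the list, so all of $P_Ac_k$ lies in $\{a_1,\dots,a_k\}$. The left side of $(S_\rho)$ at $a_k$ is

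$$\vartheta^{2(k-1)}\left(\sqrt{\Lambda\mu}\,(\beta\sigma_1-\sigma)-\frac\rho2(1-\beta^2)\right),$$

which is positive for $\beta$ close to 1. So the bounds hold with $\vartheta$ even if the method receives all nearest points.

(c) The threshold $\rho<\varkappa$ is sharp. The function $f$ in the proof does not depend on $\rho$, condition $(S_\rho)$ implies $(S_\varkappa)$, and $\theta\to1$ as $\rho\to\varkappa$. Hence under $(S_\varkappa)$ alone no fixed number of projections guarantees any reduction of the error.

We now remove both the auxiliary minimization and the global Lipschitz condition.

**Lemma 2.5.** *Let $f'$ be $L$-Lipschitz on $\mathcal L_f(\alpha)$, let $y\in\mathcal L_f(\alpha)$ and $d\in\mathcal H$. Put*

$$\psi(\gamma)=f(y)+\gamma(f'(y),d)+\frac L2\gamma^2\|d\|^2.$$

*If $\gamma>0$ and $\psi(\gamma)\le\alpha$, then $f(y+\gamma d)\le\psi(\gamma)$.*

**Proof.** We may assume $d\ne0$. Then $\psi$ is strictly convex, so $\psi<\alpha$ on $(0,\gamma)$. Let $\bar\gamma$ be the largest number in $[0,\gamma]$ with $y+\bar\gamma d\in\mathcal L_f(\alpha)$.

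Either $f(y)<\alpha$ or $(f'(y),d)<0$, so $\bar\gamma>0$. By (3), $f(y+\bar\gamma d)\le\psi(\bar\gamma)$. If $\bar\gamma<\gamma$, this value is less than $\alpha$, contrary to the maximality of $\bar\gamma$. Hence $\bar\gamma=\gamma$. $\square$

**Theorem 2.6.** *Let $A$ be closed and let $x_*$ satisfy $(S_\rho)$ with $\rho<\varkappa$. Let $y_0\in A\cap\mathcal L_f(\alpha)$, and let $f'$ be $L$-Lipschitz on $\mathcal L_f(\alpha)$. Starting from $v_0=0$, consider the process*

$$a_k\in P_A\left(y_k-\frac1\varkappa f'(y_k)\right),\quad d_k=a_k-y_k,\quad y_{k+1}=y_k+\gamma_kd_k,\quad v_{k+1}=(1-\gamma_k)\left(v_k+\gamma_k\|d_k\|^2\right). \tag{9}$$

*(i) If $\gamma_k=\gamma\in(0,q]$ for all $k$, then*

$$\|y_k-x_*\|^2\le\frac2\mu(1-\gamma)^k\left(f(y_0)-f(x_*)\right).$$

*(ii) Let*

$$\delta_k=\frac\varkappa2v_k-(f'(y_k),d_k)-\frac\varkappa2\|d_k\|^2,\qquad\gamma_k=\frac{\delta_k}{\delta_k+\ell\|d_k\|^2},$$

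*and stop if $\delta_k=0$, in which case $y_k=x_*$. This rule does not involve $\rho$, and*

$$\|y_k-x_*\|^2\le\frac4\mu\left(1+\frac q4\right)^{-k}\left(f(y_0)-f(x_*)\right).$$

*In both cases $y_k\in\mathcal L_f(\alpha)$ for all $k$.*

**Proof.** Write $f_*=f(x_*)$ and $E_k(\nu)=f(y_k)+\frac\nu2v_k-f_*$.

As long as the $\gamma_i$ lie in $[0,1]$, the point $y_k$ is a convex combination $\sum\lambda_ju_j$ of the points $y_0,a_0,\dots,a_{k-1}$ of $A$. By induction on $k$,

$$\sum\lambda_j\|u_j-x_*\|^2=\|y_k-x_*\|^2+v_k.$$

Averaging $(S_\rho)$ over the $u_j$ gives $(f'(x_*),y_k-x_*)\ge-\frac\rho2(\|y_k-x_*\|^2+v_k)$. Together with (2) this yields

$$E_k(\rho)\ge\frac\mu2\|y_k-x_*\|^2,\qquad E_k(\varkappa)\ge\frac\mu2\left(\|y_k-x_*\|^2+v_k\right). \tag{10}$$

The function $x\mapsto f(y_k)+(f'(y_k),x-y_k)+\frac\varkappa2\|x-y_k\|^2$ is a minorant of $f$. Up to a constant it equals $\frac\varkappa2\|x-y_k+f'(y_k)/\varkappa\|^2$. By (6) its value $b_k$ at $a_k$ therefore satisfies $b_k\le f_*$.

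Let $\psi$ be the function of Lemma 2.5 for $y=y_k$ and $d=d_k$. Direct substitution shows that, for every $\nu$,

$$\psi(\gamma_k)+\frac\nu2v_{k+1}=(1-\gamma_k)\left(f(y_k)+\frac\nu2v_k\right)+\gamma_kb_k+\frac{\gamma_k}2\left((L-\nu)\gamma_k-(\varkappa-\nu)\right)\|d_k\|^2. \tag{11}$$

(i) Take $\nu=\rho$, and suppose that $f_*+E_k(\rho)\le\alpha$, as is true for $k=0$. Then $y_k\in\mathcal L_f(\alpha)$. The last term of (11) is nonpositive, so the right side of (11) is at most $f_*+(1-\gamma)E_k(\rho)\le\alpha$.

Lemma 2.5 now gives $E_{k+1}(\rho)\le(1-\gamma)E_k(\rho)$. The claim follows by induction and (10).

(ii) Take $\nu=\varkappa$ and write $E_k=E_k(\varkappa)$. We have $\delta_k=f(y_k)+\frac\varkappa2v_k-b_k\ge E_k\ge0$. So $\delta_k=0$ implies $y_k=x_*$.

Otherwise $\gamma=\gamma_k\in(0,1]$ and $\ell\gamma\|d_k\|^2=(1-\gamma)\delta_k$. The right side of (11) equals $f_*+E_k-\frac12\gamma(1+\gamma)\delta_k$. By induction and Lemma 2.5, as in (i), the iterates remain in $\mathcal L_f(\alpha)$ and

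$$E_{k+1}\le\chi E_k,\qquad\chi=(1-\gamma)\left(1+\frac\gamma2\right).$$

Moreover,

$$v_{k+1}\ge(1-\gamma)v_k+\frac{(1-\gamma)^2}{\ell}E_k.$$

While $E_k>0$, put $W_k=v_k/E_k^2+2/(\mu E_k)$. By (10), $W_k\le4/(\mu E_k)$. Suppose that $E_{k+1}>0$. From $(1-\gamma)(1+\gamma/2)^2\le1$ we get $\chi^2\le1-\gamma$ and $1/\chi\ge1+\gamma/2$. Since $\ell,\mu\le\Lambda$,

$$W_{k+1}\ge W_k+\frac1{E_k}\left(\frac{1-\gamma}\ell+\frac\gamma\mu\right)\ge W_k+\frac1{\Lambda E_k}\ge\left(1+\frac q4\right)W_k.$$

As $W_0=2/(\mu E_0)$, it follows that $E_k\le2(1+q/4)^{-k}E_0$. This bound is trivial when $E_k=0$. It remains to apply (10). $\square$

**Corollary 2.7.** *Under the hypotheses of Proposition 1.3, Theorem 2.6 applies with $\rho=m/R$ to every $y_0\in A\cap\mathcal L_f(\alpha)$. All projections in (9) exist and are unique. For $\gamma_k=q$ the process converges with ratio $\sqrt{1-q}<\theta_0$.*

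**Proof.** Only the statement about projections needs an argument. Let $y\in\mathcal L_f(\alpha)$ and $c=y-f'(y)/\varkappa$. From (2) and $f(x_*)\le\alpha$ we obtain

$$\varkappa^2\|x_*-c\|^2\le\|f'(y)\|^2+2\varkappa(\alpha-f(y)).$$

Choose a unit vector $n$ with $(f'(y),n)=\|f'(y)\|$ and a number $r\ge0$ with $f(y+rn)=\alpha$. Put $\beta=(f'(y+rn),n)$. Strong convexity gives

$$\|f'(y)\|\le\beta-\varkappa r,\qquad\alpha-f(y)\le r\beta-\frac\varkappa2r^2.$$

Hence $\varkappa^2\|x_*-c\|^2\le\beta^2\le m^2$. So $d_A(c)\le m/\varkappa<R$, and Proposition 1.1 applies. $\square$

**Remark 2.8.** The standard algorithm with a constant step does not suffice under $(S_\rho)$, even for a proximally smooth set. Let $A=\{-1,0,1\}^2$ and $f(x)=\frac12(\varkappa x_1^2+Lx_2^2)$ with $L>3\varkappa$. The point $x_*=0$ satisfies $(S_0)$. Start at $(1,1)$ with step $t>0$. If $t\varkappa<1/2$, the first coordinate stays equal to 1. Otherwise $tL>3/2$, and the second coordinate alternates between $1$ and $-1$.

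**Remark 2.9.** The set of vectors in $\mathbb R^n$ with at most $j$ nonzero coordinates, $1\le j<n$, is not proximally smooth. A point $x_*$ with $j$ nonzero coordinates satisfies $(S_\rho)$ if $f'(x_*)$ vanishes on its support and $\|f'(x_*)\|_\infty\le\rho\min\{|x_{*,i}|\mid x_{*,i}\ne0\}$. If this holds with $\rho<\varkappa$, Theorems 2.2 and 2.6 find the global minimizer for any value of $L/\varkappa$.

## 3. Accelerated gradient projection algorithm for a proximally smooth set

Let $A$ be proximally smooth with constant $R$. Fix $m>0$, put $\rho=m/R$, and let $0<t<1/\rho$. For $c\in\mathcal H$ write $d=d_A(c)$ and define the *relaxed projection*

$$T(c)=\begin{cases}P_Ac,& d\le tm,\\[2pt] P_Ac+\dfrac{d-tm}{1-t\rho}\cdot\dfrac{c-P_Ac}{d},& tm<d<R,\\[6pt] c,& d\ge R.\end{cases}$$

It uses $P_A$ only where Proposition 1.1 guarantees a unique nearest point. Define also

$$h(x)=\frac\rho2\sup_{b\in\mathcal H}\left\{\min(d_A(b),R)^2+2(b,x)-\|b\|^2\right\}.$$

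This construction is a form of the quadratic envelope, see [7]. As the next proof shows, $h-\frac\rho2\|\cdot\|^2$ is the minimax concave penalty [17] applied to $d_A$.

**Lemma 3.1.** *The function $h$ is finite and convex, and it has the following properties.*

*(i) If $p$ is a proximal normal to $A$ at $a$ and $\|p\|\le m$, then $\rho a+p\in\partial h(a)$.*

*(ii) If $z=T(c)$, then $\rho z+(c-z)/t\in\partial h(z)$.*

**Proof.** The function $h$ is a supremum of affine functions. If the supremum at $x$ is attained at $b$, then $\rho b\in\partial h(x)$.

Put $r=\min(d_A(b),R)$. We have $\|x-b\|\ge(r-d_A(x))_+$, and $r^2-(r-d_A(x))_+^2$ is nondecreasing in $r\ge0$. Therefore

$$\min(d_A(b),R)^2-\|x-b\|^2\le R^2-(R-d_A(x))_+^2.$$

So $h$ is finite, and $b$ attains the supremum whenever equality holds here. By Proposition 1.1 equality holds in each of three cases:

- (a) $x\in A$, and $b-x$ is a proximal normal at $x$ of norm at most $R$;
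- (b) $x=a+\delta n$ and $b=a+Rn$, where $n$ is a unit proximal normal at $a\in A$ and $0<\delta<R$;
- (c) $d_A(x)\ge R$ and $b=x$.

Case (a) with $b=a+p/\rho$ proves (i).

For (ii) take $x=z$ and $b=z+(c-z)/(t\rho)$. If $d\le tm$ we are in case (a), and if $d\ge R$ we are in case (c). In the remaining case put

$$a=P_Ac,\qquad n=\frac{c-a}d,\qquad\delta=\frac{d-tm}{1-t\rho}\in(0,R).$$

Then $z=a+\delta n$ and $d-\delta=t\rho(R-\delta)$. Hence $b=a+Rn$, which is case (b). $\square$

**Theorem 3.2.** *Let $A$ be proximally smooth with constant $R$, let $f'$ be $L$-Lipschitz on $\mathcal H$, and let $0<m<\varkappa R$. Suppose that at some $x_*\in A$ the vector $-f'(x_*)$ is a proximal normal and $\|f'(x_*)\|\le m$. Put $\rho=m/R$, $s=\sqrt q$ and $t=1/(\rho+s\Lambda)$. Then $x_*$ is the unique solution of (1), and for any $z_0=y_0\in\mathcal H$ the process*

$$\begin{aligned}z_{k+1}&=T\left(z_k+t\varkappa(y_k-z_k)-tf'(y_k)\right),\\ y_{k+1}&=\omega^2y_k+\frac s{1+s}\left((2+\omega)z_{k+1}-\omega^2z_k\right)\end{aligned} \tag{12}$$

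*satisfies, for all $k\ge0$,*

$$\|z_k-x_*\|\le\frac{\omega^k}{\sqrt q}\,\|z_0-x_*\|,\qquad\omega=1-\sqrt{\frac{\varkappa R-m}{LR-m}}.$$

By Lemma 3.1, $x_*$ minimizes the convex function $G+h$, and (12) is the method of [16] for this function. The Lyapunov function below is taken from [16]. We verify its decrease for completeness.

**Proof.** Uniqueness follows from $(S_\rho)$. The process commutes with translations. It is also unchanged when $f,\varkappa,L,m$ are multiplied by one positive number. So we assume $x_*=0$ and $\Lambda=1$. Then

$$\mu=s^2,\qquad\ell=\omega(1+s),\qquad1/t=\rho+s.$$

Put

$$g(x)=f(x)-f(0)-(f'(0),x)-\frac\varkappa2\|x\|^2,\qquad H(x)=h(x)-h(0)+(f'(0),x).$$

The function $g$ is convex with $\ell$-Lipschitz gradient, and $g(0)=0$, $g'(0)=0$. By Lemma 3.1(i), $H\ge0=H(0)$.

Write $g_k=g'(y_k)$, and let $c_k$ be the argument of $T$ in (12). Then $c_k/t=s\omega z_k-g_k-f'(0)$. So Lemma 3.1(ii) provides $u_{k+1}\in\partial H(z_{k+1})$ with

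$$sz_{k+1}+u_{k+1}=s\omega z_k-g_k. \tag{13}$$

Define

$$I_k=\ell g(y_k)-\tfrac12\|g_k\|^2,\qquad J_k=(u_k,z_k)-H(z_k),\qquad V_k=I_{k-1}+s^2\|z_k\|^2+sJ_k+\tfrac12\|u_k\|^2,$$

the last two for $k\ge1$. We have $I_k\ge0$ by (4), and $J_k\ge0$ by the subgradient inequality. Expanding the square and using $(u_k,z_k)=J_k+H(z_k)$ gives

$$I_{k-1}+\|sz_k+u_k\|^2\ge V_k+sH(z_k)+\tfrac12\|u_k\|^2. \tag{14}$$

Apply (4) with $x=y_k$, first for $y=0$ and then for $y=y_{k-1}$:

$$I_k\le\ell(g_k,y_k)-\|g_k\|^2, \tag{15}$$

$$I_k-I_{k-1}\le\ell(g_k,y_k-y_{k-1})-\|g_k\|^2+(g_k,g_{k-1}). \tag{16}$$

For $k\ge1$, formulae (12) and (13) give

$$\ell(y_k-\omega^2y_{k-1})=2s\omega z_k-\omega^2(u_k+g_{k-1}).$$

Adding (15) and (16) with weights $1-\omega^2$ and $\omega^2$, we therefore get

$$I_k-\omega^2I_{k-1}\le2s\omega(g_k,z_k)-\|g_k\|^2-\omega^2(g_k,u_k).$$

Together with the squared norm of (13) this yields

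$$I_k+\|sz_{k+1}+u_{k+1}\|^2\le\omega^2\left(I_{k-1}+s^2\|z_k\|^2-(g_k,u_k)\right). \tag{17}$$

Next, $(u_k,z_k)\ge0$ and $(u_k,z_{k+1})\le J_k+H(z_{k+1})$. Hence, by (13),

$$\begin{aligned}-(g_k,u_k)&=s(u_k,z_{k+1})+(u_k,u_{k+1})-s\omega(u_k,z_k)\\&\le sJ_k+\tfrac12\|u_k\|^2+sH(z_{k+1})+\tfrac12\|u_{k+1}\|^2.\end{aligned}$$

Insert this into (17) and use (14) with index $k+1$. Since $\omega<1$, we obtain $V_{k+1}\le\omega^2V_k$.

For the first step use (14), (15) and (13), together with $y_0=z_0$ and $\ell-2s\omega=\omega^2$:

$$V_1\le s^2\omega^2\|z_0\|^2+\omega^2(g_0,z_0)\le\omega^2(s^2+\ell)\|z_0\|^2=\omega^2\|z_0\|^2.$$

Thus $s^2\|z_k\|^2\le V_k\le\omega^{2k}\|z_0\|^2$ for $k\ge1$. The case $k=0$ is trivial. $\square$

The ratio $\omega$ cannot be lowered, even if the method knows $A$ completely and the problem satisfies all hypotheses of Proposition 1.3.

**Theorem 3.3.** *Let $0<\varkappa<L$, $0<m<\varkappa R$, $N\ge1$ and $\dim\mathcal H\ge2N+3$. Let $A=\{x\mid\|x\|=R\}$, which is proximally smooth with constant $R$, and let $z_0\in A$. Consider any deterministic method that evaluates $f$ and $f'$ at $N$ points and returns $\hat x\in\mathcal H$. There is a function $f$, strongly convex with constant $\varkappa$ and with $L$-Lipschitz gradient on $\mathcal H$, such that $\|f'\|\le m$ on $\mathcal L_f(f(z_0))$ and the solution $x_*\ne z_0$ of (1) satisfies*

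$$\|\hat x-x_*\|\ge\frac12\left(1-\sqrt{\frac{\varkappa R-m}{LR-m}}\right)^N\|z_0-x_*\|.$$

**Proof.** In this proof $\mu,\Lambda,q,\omega$ and $s=\sqrt q$ correspond to a number $\rho\in(0,m/R)$. We choose $\rho$ so close to $m/R$ that $\omega^N$ is at least $1/\sqrt2$ times its value at $m/R$. It then suffices to obtain

$$\|\hat x-x_*\|\ge\omega^N\|z_0-x_*\|/\sqrt2.$$

Put $e=z_0/R$. A small number $r\in(0,R)$ will be fixed below.

*An auxiliary function.* Given orthonormal vectors $e_0,\dots,e_N\in e^\perp$, put

$$r_k=\omega^kr,\qquad\xi_k=\sqrt{1-\omega^2}\,r_k\ \ (k<N),\qquad\xi_N=r_N,\qquad u_*=\sum_{i=0}^N\xi_ie_i.$$

Then $\sum_{i\ge k}\xi_i^2=r_k^2$. Define

$$p_k=-\mu\sum_{i<k}\xi_ie_i-s\Lambda\xi_ke_k,\qquad\beta_k=\frac{\Lambda\mu\omega}\ell r_k^2\qquad(k<N),$$

and $p_N=-\mu u_*$, $\beta_N=0$. For a probability vector $\lambda=(\lambda_0,\dots,\lambda_N)$ write $p_\lambda=\sum\lambda_ip_i$. For $u\in e^\perp$ let

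$$Q_u(\lambda)=(p_\lambda,u)-\frac1{2\ell}\|p_\lambda\|^2+\sum\lambda_i\beta_i,\qquad g(u)=\max_\lambda Q_u(\lambda).$$

The function $g$ is the conjugate of a closed function that is strongly convex with constant $1/\ell$. So $g$ is convex, $g'$ is $\ell$-Lipschitz, and $g'(u)=p_\lambda$ for every maximizer $\lambda$. Note also that $Q_u$ is concave. We need two properties of $g$.

First, $g'(u_*)=-\mu u_*$. Indeed, for $k<N$,

$$(u_*,p_k-p_N)=\mu r_k^2-s\Lambda\xi_k^2=-\mu\omega r_k^2.$$

The derivative of $Q_{u_*}$ at vertex $N$ of the simplex in the direction of vertex $k$ is therefore $\frac\Lambda\ell(u_*,p_k-p_N)+\beta_k=0$. So vertex $N$ is a maximizer.

Second, if $k<N$ and $u$ is orthogonal to $e_k,\dots,e_N$, then $g(u)$ and $g'(u)$ are determined by $u$ and $e_0,\dots,e_k$. To see this, obtain $\lambda'$ from $\lambda$ by moving all weight from the indices $j>k$ to $k$.

For $j>k$ the vector $p_j-p_k$ lies in the span of $e_k,\dots,e_N$, and its $e_k$-coordinate is $s\Lambda\omega\xi_k$. The vector $p_{\lambda'}$ lies in the span of $e_0,\dots,e_k$, and its $e_k$-coordinate is $-\lambda_k's\Lambda\xi_k$. Hence $(u,p_j-p_k)=0$ and

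$$-\frac1\ell(p_{\lambda'},p_j-p_k)\le\frac{\Lambda\mu\omega}\ell\xi_k^2=(1-\omega^2)\beta_k\le\beta_k-\beta_j.$$

By concavity,

$$Q_u(\lambda)-Q_u(\lambda')\le\sum_{j>k}\lambda_j\left(\left(u-\frac{p_{\lambda'}}\ell,\,p_j-p_k\right)+\beta_j-\beta_k\right)\le0.$$

So the maximum may be taken over vectors $\lambda$ supported on $\{0,\dots,k\}$, which proves the second property.

*The objective.* Put $\zeta_*=\sqrt{R^2-r^2}$ and $x_*=u_*+\zeta_*e\in A$. For $u\in e^\perp$ and $\zeta\in\mathbb R$ define $f(u+\zeta e)=f_1(u)+f_2(\zeta)$, where

$$f_1(u)=g(u)+\frac\varkappa2\|u\|^2,\qquad f_2(\zeta)=\frac\ell2(\zeta-\zeta_*)^2-\mu\zeta_*\zeta+\frac\varkappa2\zeta^2.$$

This function has constants $\varkappa$ and $L$, and $f'(x_*)=\rho x_*$. The left side of $(S_\rho)$ equals $\frac\rho2(\|a\|^2-\|x_*\|^2)=0$ for $a\in A$. So $x_*$ is the solution of (1).

We have $\|f'(x)\|^2\le2L(f(x)-\min f)$ for all $x$. Since $f_1$ is strongly convex and $f_2''=L$,

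$$f(z_0)-\min f\le\frac{\|f_1'(0)\|^2}{2\varkappa}+\frac{f_2'(R)^2}{2L}.$$

Here $\|f_1'(0)\|\le(\rho+L)r$ and $f_2'(R)=\rho\zeta_*+L(R-\zeta_*)$. Thus on $\mathcal L_f(f(z_0))$

$$\|f'\|^2\le\frac L\varkappa(\rho+L)^2r^2+\left(\rho\zeta_*+L(R-\zeta_*)\right)^2.$$

The right side does not depend on the $e_i$ and tends to $\rho^2R^2<m^2$ as $r\to0$. Fix $r$ so that it is at most $m^2$.

*The choice of the vectors.* Let $x_0,\dots,x_{N-1}$ be the points of evaluation and let $x_N=\hat x$. When $x_k$ is produced, choose a unit vector $e_k$ orthogonal to $e,e_0,\dots,e_{k-1}$ and to $x_0,\dots,x_k$. By the second property of $g$, the answers $f(x_k)$ and $f'(x_k)$ for $k<N$ do not depend on later choices.

Since $\hat x\perp e_N$, we have $\|\hat x-x_*\|\ge\xi_N=\omega^Nr$. Finally, $0<\|z_0-x_*\|^2=r^2+(R-\zeta_*)^2\le2r^2$. $\square$

**Remark 3.4.** Suppose that $\|f'(x_*)\|<m$ in Theorem 3.2. Since $z_k$ and $y_k$ tend to $x_*$, the argument of $T$ tends to $x_*-tf'(x_*)$, whose distance to $A$ is less than $tm$. After finitely many steps the process therefore uses the ordinary metric projection, and $z_k\in A$.

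**Remark 3.5.** By Theorem 2.3, the ratio $\omega$ per projection is unattainable under $(S_\rho)$ alone. So proximal smoothness of the whole set is not needed for linear convergence, but it lowers the number of projections per digit of accuracy from order $q^{-1}$ to $O(q^{-1/2})$.
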